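# The Price of Symmetry in Greedy Multi-NUMA VM Scheduling with Slotted I.I.D. Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned virtual machine (VM) schedulers such as SPANE observe the utilization of each physical machine (PM) and are built to ignore the order of the PMs. We determine how much capacity this symmetry costs. Our setting is greedy first-in-first-out (FIFO) scheduling on $m$ two-node NUMA machines in slotted time, with Poisson arrivals, i.i.d. requests, finitely many VM flavors, and lifetimes between $1$ and $\mu$.

For a fixed number of resources and $m\ge C\ln\mu$, the worst-case cost is a factor $\Theta(\mu)$. On a three-flavor workload that depends on $m$ and $\mu$, a simple rule that uses PM indices sustains $1/12$ of the offline capacity, while no symmetric policy sustains more than an $O(1/\mu)$ fraction.

For a fixed workload whose lifetime distributions have no gaps, the cost disappears as the cluster grows. We construct an explicit policy in the SPANE architecture that knows the flavor frequencies but nothing about lifetimes. At any fixed load below the offline capacity, its long-run mean wait is exponentially small in $m$. With its one parameter tuned to $m$, it comes within $O(\ln m/\sqrt m)$ of that capacity per PM. In general, no FIFO schedule improves this rate by more than the logarithm.

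## I. Introduction

A cloud scheduler must place each VM without knowing how long it will run. Chan et al. [1] formalize this task for multi-NUMA servers as the DVAMP problem. Requests start in arrival order on a fixed cluster, and the objective is their total wait. Their scheduler, SPANE, embeds the utilization of every PM with a shared network, averages the embeddings, and scores each placement against the average. The same weights can therefore be used on a cluster of any size.

This design raises two questions. The first is whether symmetry is harmless. In a fully observed Markov decision process, some optimal policy respects the symmetries of the process (see [15]). Utilization, however, is a partial observation. It does not reveal which VMs a PM holds, and a PM's index may carry that information.

The second question is what happens on large clusters. The experiments in [1] suggest that good strategies converge as the cluster grows. It is not known whether a fixed symmetric network can approach the optimum. The FIFO constraint makes this difficult, since known throughput-optimal VM schedulers reorder the queue [2]–[4].

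We answer both questions for greedy policies in slotted time, with i.i.d. requests drawn from finitely many flavors.

**Contributions.**

1. **Symmetry can cost a factor $\Omega(\mu)$ in capacity.** For every $\mu\ge2$ and $m\ge C\ln\mu$, we give a workload on which a static index-based rule beats every symmetric policy by this factor. The bound holds for any architecture and any training, and it allows unlimited memory that is not attached to individual PMs (Theorem 1, Section III).

2. **The factor is tight for a fixed number $D$ of resources.** A single symmetric policy sustains a $1/(12D\mu)$ fraction of the offline capacity on every workload (Theorem 2, Section III).

3. **Symmetry is asymptotically free on every fixed workload with gap-free lifetimes.** We give explicit SPANE modules, computed from the flavors and their frequencies, that approach the offline capacity with exponentially small wait. The benchmark may know the future, reorder requests and migrate VMs. The convergence rate is optimal up to a logarithm (Theorem 3 and Proposition 2, Sections IV and V).

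## II. Problem Statement and Math Formulation

### A. System Model

There are $m$ identical PMs. Each has two identical NUMA nodes with $D$ resources.

**Definition 1 (Workload).** A workload has finitely many flavors $i$, with distinct nonzero resource vectors. As in [1], a flavor either occupies one node or is split evenly over both nodes of a PM. Every flavor fits on an empty PM.

Requests are i.i.d. A request has flavor $i$ with probability $p_i>0$, and its lifetime then follows a law on $\{1,\dots,\mu\}$ with mean $\tau_i$. The workload is *gap-free* if each of these laws has support $\{1,\dots,\mu_i\}$ for some $\mu_i\le\mu$.

**Definition 2 (Dynamics).** The system starts empty. Each slot $t=1,2,\dots$ has three steps.

1. Every VM whose start time plus lifetime equals $t$ departs.
2. An independent Poisson number $A_t$ of requests, with mean $\lambda m$, joins the queue.
3. Requests start one at a time from the head of the queue, until the queue is empty or its head fits nowhere.

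Let $N_t$ be the number of VMs started in slot $t$, and let $Q_t$ be the queue length at its end. The slot is *active* if $N_t>0$. The total wait accrued by time $T$ is $\sum_{t\le T}Q_t$. The system is *stable* if $\sup_t\mathbb EQ_t<\infty$, and *unstable* if $\liminf_t\mathbb EQ_t/t>0$.

*Remark 1.* Step 3 is the greedy rule built into the decision process of [1]. Several VMs may start at the same time, as they do in the lower-bound instance of [1].

### B. Offline DVAMP Problem

For a PM with utilization $u$, let $K(u)$ be the set of flavor-count vectors that can be added to it under some assignment to nodes. Put $\rho_i=p_i\tau_i$. The *offline capacity* per PM is

$$\theta^*=\max\{\theta:\ \theta\rho\in\operatorname{conv}K(0)\}.$$

The following bound is standard [2].

**Proposition 1.** If $\lambda>\theta^*$, every schedule is unstable, even if it knows the future, reorders requests and migrates VMs.

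*Proof.* Since $K(0)$ is closed downward, some $\eta\ge0$ satisfies $\lambda\,\eta\cdot\rho>\max_{a\in K(0)}\eta\cdot a$. Give a request of flavor $i$ work equal to $\eta_i$ times its lifetime. Work arrives at mean rate $m\lambda\,\eta\cdot\rho$ and is served at rate at most $m\max_a\eta\cdot a$. Running VMs hold a bounded amount of work, so the queue grows linearly. ∎

### C. Online DVAMP Problem

A *policy* chooses a feasible placement in step 3. It learns the flavor of a request when that request reaches the head, and it does not see lifetimes in advance. It may know the workload and $\lambda$.

**Definition 3 (Symmetry).** A policy is *symmetric* if it has two properties. Its action probabilities depend only on the PM utilizations, the head request and the time. Permuting the utilizations permutes these probabilities in the same way.

This is the class considered in [1]. Our lower bound covers a larger class.

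**Definition 4 (Anonymity).** Suppose the PMs are renumbered at the start of every slot by a fresh, secret, uniformly random permutation. A policy is *anonymous* if it observes the cluster only through the renumbered utilizations. It may remember everything it has seen and done.

Renumbering does not change the behavior of a symmetric policy, so every symmetric policy is anonymous. We will use the following drift criterion.

**Lemma 1.** Let $H$, $\bar Q$ and $\nu$ be constants. Suppose that whenever $Q_t\ge\bar Q$, the mean of $N_{t+1}+\dots+N_{t+H}$ given the history is at least $H\nu$. Then the system is stable for $\lambda m<\nu$. If instead this mean is at most $H\nu$, the system is unstable for $\lambda m>\nu$.

*Proof.* Sample $Q$ every $H$ slots. Each increment is a Poisson variable minus a bounded variable. Fix a small $\chi>0$.

In the first case, $e^{\chi Q}$ contracts in mean by a fixed factor while $Q\ge\bar Q$, so its mean stays bounded.

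In the second case, $e^{-\chi Q}$ is a supermartingale while $Q\ge\bar Q$. The queue exceeds $\bar Q+1/\chi$ with positive probability. From there, with probability at least $1-1/e$, it never falls below $\bar Q$. It then grows linearly by the strong law for martingales. ∎

We say that a bound holds *in backlog* if it holds after any time at which $Q\ge\bar Q$. Here $\bar Q$ is so large that the queue cannot empty during the slots considered.

## III. Performance of Symmetric Policies

In this section $c$ and $C$ denote positive absolute constants.

**Theorem 1.** For every $\mu\ge2$ and $m\ge C\ln\mu$, there is a gap-free workload with $D=1$, three flavors and lifetimes at most $\mu$ such that:

(a) every anonymous policy is unstable for $\lambda\ge C\theta^*/\mu$;

(b) a policy with a fixed order of preference for each flavor is stable for $\lambda\le\theta^*/12$.

The workload has rare requests for a whole PM, so some PM must be kept free of long-lived VMs. An index-based policy keeps the last PM filled with a flavor that is always short-lived. An anonymous policy can do the same for one slot, but random departures then make that PM look like the others.

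### A. The Workload

Set

$$b=\lceil40\mu\ln m\rceil,\qquad R=2b^4,\qquad \sigma=b^2/R,\qquad \varphi=4\ln m/R,\qquad n=2mR.$$

Each node has capacity $R$, so $N_t\le n$. A *short* lifetime equals $2$ with probability $\sigma$ and $1$ otherwise.

| Flavor | Size | Probability | Lifetime |
|---|---|---|---|
| whole | $2R$, split | $1/n$ | $1$ |
| double | $2$, one node | $8/m$ | short |
| unit | $1$, one node | the remainder | see below |

With probability $\varphi$, a unit VM is *lingering*, and its lifetime is uniform on $\{1,\dots,\mu\}$. Otherwise its lifetime is short. A lingering VM is *long* if its lifetime is at least $w=\lceil\mu/2\rceil$. In the proof of Theorem 1, the history includes these hidden attributes of the VMs already started.

Call slot $t$ *typical* if two conditions hold on every node:

- At most $b$ lingering VMs were started there in slots $t-\mu,\dots,t-1$.
- The non-lingering VMs that survive into slot $t$ have total size at most $3b^2$.

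Every node then has load at most $4b^2$ after the departures of slot $t$.

The first count is dominated by $\mathrm{Bin}(\mu R,\varphi)$, whose mean is at most $b/10$. Given the placements of slot $t-1$, the second quantity is a sum of independent terms in $[0,2]$ with mean at most $b^2$. So, under any policy and given any history through slot $t-\mu-1$, Chernoff bounds yield

$$\Pr(t\text{ is atypical})\le2m\big(2^{-b}+e^{-b^2/2}\big)\le m^{-20\mu}.\tag{1}$$

### B. Anonymous Policies

The first lemma shows that departures can hide the contents of a full node. For $e\in\{0,1\}$, let $\nu_e$ be the uniform law on the integers of parity $e$ in $[b^2-b,\,b^2+b]$.

**Lemma 2.** Let $x,y,\ell$ be nonnegative integers with $R-6b^2\le x+2y\le R$ and $\ell\le b$. Let $X\sim\mathrm{Bin}(x,\sigma)$ and $Y\sim\mathrm{Bin}(y,\sigma)$ be independent. Then the law of $\ell+X+2Y$ is at least $c\,\nu_e$ pointwise for some $e$. If $x\ge R/4$, this holds for both values of $e$.

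*Proof.* Consider a binomial variable with success probability $\sigma$ and mean in $[b^2/4,b^2]$. By the local limit theorem, it gives mass at least $c/b$ to every integer within $7b$ of its mean. Fix an integer $z\in[b^2-b,b^2+b]$, and note that $\mathbb E(X+2Y)\in[b^2-3,b^2]$.

Suppose $x\ge R/4$. By Chebyshev's inequality, $2Y$ is within $4b$ of its mean with probability at least $7/8$. In that event $z-\ell-2Y$ is within $7b$ of $\mathbb EX$. Hence $z$ has probability at least $c/b$.

Otherwise $y\ge R/4$. With probability at least $1/2-1/16$, the variable $X$ is even and within $4b$ of its mean. If $z\equiv\ell\pmod2$, then $(z-\ell-X)/2$ is an integer within $7b$ of $\mathbb EY$. Again $z$ has probability at least $c/b$.

Finally, every atom of $\nu_e$ has mass at most $1/b$. ∎

**Lemma 3.** Run an anonymous policy in backlog, and condition on the history up to the first start in an active slot $t$. With probability at least $c$, one of the following occurs: slot $t+1$ or $t+2$ is atypical, or every PM receives a long VM during these two slots.

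*Proof.* With probability at least $e^{-4}$, the next $3n$ requests contain no whole VM. Given this, Markov's inequality shows that they contain at most $100R$ doubles with probability at least $1/2$. Condition on any flavor sequence with both properties. Slots $t+1$ and $t+2$ then end with a unit or a double blocked, so every node ends both slots with load at least $R-1$.

Call a PM *spared* in a slot if it receives fewer than $R$ unit VMs. If either of our two slots is typical, each PM receives total size at least $2(R-1-4b^2)\ge3R/2$ in that slot. A spared PM then receives at least $R/4$ doubles, so at most $400$ PMs are spared. Moreover, given the placements of a slot,

$$\Pr(\text{some PM that is not spared gets no long VM})\le m(1-\varphi/2)^R\le1/m.\tag{2}$$

We may assume that slot $t+1$ is typical. Let $S$ be its set of spared PMs. Condition on all placements through that slot, on which VMs are lingering, and on the lifetimes of those VMs. By (2), we may assume that every PM outside $S$ has received a long VM. We may also assume the first typicality condition for slot $t+2$.

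The node loads at the start of slot $t+2$ are now independent and have the form in Lemma 2. Here $x$ and $y$ count the non-lingering units and the doubles started in slot $t+1$, and $\ell$ counts the lingering survivors.

Call a PM *plain* if both of its nodes have $x\ge R/4$. Any other PM received at least $R/4$ doubles, so at most $400$ PMs are not plain. We can therefore give each $k\in S$ its own group of $\lfloor(m-800)/400\rfloor$ plain PMs outside $S$, with the groups disjoint.

By Lemma 2, there is an absolute $c_1>0$ such that, for each $k\in S$, the load pairs of $k$ and of all members of its group have laws at least $c_1\,\nu_e\otimes\nu_{e'}$. The parities $e,e'$ depend only on $k$. Generate each of these pairs by tossing an independent coin with success probability $c_1$. On success, draw the pair from the common law $\nu_e\otimes\nu_{e'}$; otherwise draw it from the residual law.

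With probability at least $c_1^{400}/2$, all coins in $S$ succeed and every group has at least $c_1m/1600$ successes. Condition on such an outcome.

The load vector is now exchangeable among $k$ and the successful members of its group. The policy sees it only after a fresh renumbering. If $S'$ is the set spared in slot $t+2$, then $\Pr(k'\in S',\,|S'|\le400)$ is therefore the same for all these PMs $k'$. These probabilities sum to at most $400$, so

$$\Pr(S\cap S'\neq\emptyset,\ |S'|\le400)\le400\cdot\frac{400}{c_1m/1600}\le\frac12 .$$

If $|S'|>400$, slot $t+2$ is atypical. If $S\cap S'=\emptyset$, then by (2) every PM in $S$ receives a long VM with probability at least $1-1/m$. Multiplying the constant probabilities of these steps proves the lemma. ∎

*Proof of Theorem 1(a).* Suppose the system is in backlog at time $t_0$. Divide the next $H=\mu w$ slots into $\mu$ windows of length $w$. The first two windows contain at most $2wn$ starts, and (1) applies to every later slot.

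In a later window, begin an *attempt* at each active slot that is not covered by an earlier attempt of that window. An attempt covers three slots and at most $3n$ starts. It is *conclusive* if the event of Lemma 3 occurs. The expected number of attempts up to the first conclusive one is at most $1/c$.

If that attempt gives every PM a long VM, no PM becomes empty again within the window. The next whole VM then blocks the queue, so the expected number of further starts is at most $n+1$. If it meets an atypical slot instead, we bound the further starts by $wn$. By (1), this case has probability at most $(w+2)m^{-20\mu}$.

Each later window thus has at most $Cn$ expected starts, and the $H$ slots have at most $C\mu n$. By Lemma 1, the system is unstable for $\lambda m>Cn/\mu$. The next subsection exhibits a policy that is stable at $\lambda m=n/12$. Proposition 1 then gives $n\le12\theta^*m$, which completes the proof. ∎

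### C. An Index-Based Policy

Number the nodes PM by PM. *Two-Ended Fit* puts a unit VM on the first feasible node, and any other VM in the last feasible location.

*Proof of Theorem 1(b).* Suppose the system is in backlog at time $t_0$. In each slot, call the head together with the next $n/4$ requests the *block*.

Except with probability $e^{-R}+2^{-m/8}$, those $n/4$ requests include at least $R$ doubles and at most $m/8$ whole VMs. Assume this, and assume the slot is typical. While the block is being placed, the total load is at most

$$8mb^2+n/2+2R(m/8+1)<n-2R .$$

Some node outside PM $m$ therefore has room, and no unit VM of the block goes to PM $m$.

If the entire block is placed, its doubles leave both nodes of PM $m$ with load at least $R-1$. So PM $m$ receives at most two unit VMs in the slot. In any slot after $t_0+\mu$, it therefore receives a lingering VM with probability at most

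$$2\varphi+e^{-R}+2^{-m/8}+m^{-20\mu}\le\frac1{100\mu}.$$

Let $t>t_0+2\mu$. With probability at least $0.98$, slots $t$ and $t+1$ are typical and PM $m$ received no lingering VM in slots $t-\mu,\dots,t-1$. One of the two slots is then active, because PM $m$ is empty at the start of $t+1$ if nothing starts in $t$.

Given that a slot is active and typical, the $n/4$ requests behind the head contain no whole VM with probability at least $3/4$. All of them then start, since the total load stays below $2m(R-1)$. Hence

$$\mathbb E[N_t+N_{t+1}]\ge0.98\cdot\tfrac34\cdot\tfrac n4>\tfrac n6 .$$

Lemma 1 with large $H$ gives stability for $\lambda m\le n/12$. At most $n$ VMs fit in the cluster, so $\theta^*m\le n$, and (b) follows. ∎

### D. A Matching Bound

Normalize every node capacity to $1$. The *volume* of a PM is the sum of its $2D$ utilizations, and the volume of a VM is what it adds to this sum. A PM is *heavy* if one of its utilizations exceeds $1/2$, and *light* otherwise. A VM is *large* if it alone makes a PM heavy, and *small* otherwise. A small VM fits on every light PM.

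*Half Fit* puts a small VM on a light PM of largest volume whenever a light PM exists. It makes all remaining choices uniformly at random. This policy is symmetric.

**Theorem 2.** For every $m$ and every workload with lifetimes at most $\mu$, Half Fit is stable for $\lambda<\theta^*/(12D\mu)$.

*Proof.* Consider slots $0,\dots,H$ in backlog. Let $M_s$ be the number of heavy PMs at the end of slot $s$.

A light PM that receives a small VM and stays light is strictly the fullest light PM. It therefore takes every later small VM of the slot until it turns heavy. So among the PMs that receive a VM in slot $s$, at most one ends the slot light.

If slot $s\ge1$ is active, its first VM was blocked in slot $s-1$. If that VM is large, then $M_s\ge1$. If it is small, then $M_{s-1}=m$. Thus at most $2M_s+M_{s-1}$ PMs receive a VM in slot $s$.

No PM is empty at the end of a slot, because the head is blocked. Each PM must therefore receive a VM in any $\mu$ consecutive slots. Summing over these intervals gives

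$$m(H-\mu)\le3\mu\sum_{s=0}^HM_s .$$

The cluster's volume, summed over slots $0,\dots,H$, is thus at least $m(H-\mu)/(6\mu)$. The VMs started by slot $0$, together with the head at that time, contribute at most $2D\mu(m+1)$.

Exactly $N_1+\dots+N_H$ further requests reach the head. Whether a request does so is independent of its own flavor and lifetime. By Wald's identity, their expected contribution is at most $v\,\mathbb E[N_1+\dots+N_H]$, where $v$ is the mean product of volume and lifetime.

The definition of $\theta^*$ gives $\theta^*v\le2D$. For large $H$, the expected number of starts per slot therefore exceeds any given number below $\theta^*m/(12D\mu)$. Lemma 1 completes the proof. ∎

## IV. Headroom Algorithm

The workload of Theorem 1 changes with $m$. We now fix a gap-free workload and let the cluster grow. From here on, $c$ and $C$ depend only on the workload. Let $q$ be the largest number of VMs that fit on one PM.

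### A. Headroom of a Cluster

Let $\Delta=\{\eta\ge0:\eta\cdot p=1\}$ be the set of *price vectors*. For utilizations $u_1,\dots,u_m$, define

$$V_\eta(u)=\max_{a\in K(u)}\eta\cdot a,\qquad z_\eta=\sum_{k=1}^mV_\eta(u_k),\qquad F=\min_{\eta\in\Delta}z_\eta .$$

We have $0\le V_\eta\le q/\min_ip_i$. We call $F$ the *headroom*. It is the fractional number of further requests, in proportions $p$, that the cluster can hold.

**Lemma 4.** (a) There is a finite set $\mathcal P\subset\Delta$, independent of $m$ and of the lifetime laws, such that $F=\min_{\eta\in\mathcal P}z_\eta$ in every state.

(b) There are probability distributions $x_k$ on $K(u_k)$ with $\sum_k\sum_ax_k(a)\,a=Fp$. In particular $F\le qm$, and if $F>0$ then every flavor fits somewhere.

*Proof.* (a) The hyperplanes $\eta\cdot(a-a')=0$, for distinct $a,a'\in K(0)$, cut $\Delta$ into finitely many polytopes. Every $V_\eta(u)$ is linear in $\eta$ on each of them. Let $\mathcal P$ be the set of their vertices.

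(b) Let $Z=\sum_k\operatorname{conv}K(u_k)$. By the minimax theorem,

$$F=\max_{y\in Z}\min_{\eta\in\Delta}\eta\cdot y=\max_{y\in Z}\min_i\,y_i/p_i .$$

The set $Z$ is closed downward in the nonnegative orthant, so $Fp\in Z$. ∎

### B. Symmetric Network Architecture

The policy *Headroom*$(\beta)$, with parameter $\beta\ge2$, fills in the modules of SPANE as follows. No value module is needed.

**Embedding Module.** The embedding of PM $k$ consists of $u_k$ and the vector $(V_\eta(u_k))_{\eta\in\mathcal P}$. Averaging over PMs gives $(z_\eta/m)_{\eta\in\mathcal P}$.

**Advantage Module.** From this average, form the weights

$$\omega_\eta=\frac{e^{-\beta z_\eta/m}}{\sum_{\eta'\in\mathcal P}e^{-\beta z_{\eta'}/m}} .$$

A feasible placement that changes $u_k$ to $u_k'$ has *loss*

$$\sum_{\eta\in\mathcal P}\omega_\eta\big(V_\eta(u_k)-V_\eta(u_k')\big).$$

Its advantage is the negative of its loss. The policy may choose any feasible placement whose loss is within $1/\beta$ of the smallest. Choosing uniformly among the minimizers gives a symmetric policy.

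*Remark 2.* Only finitely many utilizations occur, and the loss is continuous in the averaged embedding. ReLU networks can therefore compute the advantages within $1/(2\beta)$. So Headroom$(\beta)$ is realized by a sufficiently wide SPANE network whose weights do not depend on $m$, $\lambda$ or the lifetime laws.

## V. Performance Analysis

**Theorem 3.** For every gap-free workload there are constants $C,c>0$ with the following property. Let $m\ge2$, $\beta\ge2$ and $\lambda>0$, and suppose that

$$\gamma:=\theta^*-\lambda\ \ge\ C\Big(\frac{\ln\beta}{\beta}+\frac{\beta}{m}+\sqrt{\frac{\ln m}{m}}\Big).$$

Then Headroom$(\beta)$ is stable and satisfies

$$\limsup_{t\to\infty}\mathbb EQ_t\le e^{-c\gamma^2m}.$$

For any fixed $\lambda<\theta^*$, one constant $\beta$, and hence one network, serves all large $m$. Taking $\beta=\sqrt m$ instead allows $\gamma=O(\ln m/\sqrt m)$.

The proof has three steps. Within a slot, the policy uses almost all the headroom. Departures then restore the headroom and move it toward $\theta^*m$. Finally, these two facts make long queues unlikely. Throughout, $\zeta=\ln\beta/\beta+\beta/m$ and $\delta\in(0,1]$.

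### A. Use of the Headroom

Let $F_t$ be the headroom just after the departures of slot $t$.

**Lemma 5.** Condition on the history just before step 3 of slot $t$. With probability at least $1-e^{-c\delta^2m}$, either $Q_t=0$ or $N_t\ge F_t-C(\delta+\zeta)m$.

*Proof.* We may assume $\zeta\le1$, since otherwise the claim is trivial. Extend the queue by infinitely many i.i.d. requests. It suffices to bound the number of starts before the head is blocked. Put

$$\Psi=-\frac m\beta\ln\sum_{\eta\in\mathcal P}e^{-\beta z_\eta/m},\qquad\kappa=\frac{qm}{\beta}\ln(e|\mathcal P|).$$

Since $z_\eta=\Psi-(m/\beta)\ln\omega_\eta$, we have

$$F-\kappa\le\Psi\le F,\qquad \omega\cdot z\le F+\kappa/q.\tag{3}$$

*Mean loss.* Suppose $F>0$. Let $d_i$ be the smallest loss available to flavor $i$. Put $\bar\eta=\sum_\eta\omega_\eta\eta\in\Delta$, and for $a\in K(u_k)$ put

$$s_k(a)=\sum_\eta\omega_\eta V_\eta(u_k)-\bar\eta\cdot a\ge0 .$$

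If $a_i\ge1$, a VM of flavor $i$ can be placed on PM $k$ so that the rest of $a$ still fits. Hence $d_i\le\bar\eta_i+s_k(a)$. Multiply by $x_k(a)a_i$, with $x_k$ from Lemma 4, and sum over $k$, $a$ and $i$. Using $\sum_ia_i\le q$ and (3),

$$F\sum_ip_id_i\le F+q\sum_{k,a}x_k(a)s_k(a)=F+q(\omega\cdot z-F)\le F+\kappa.\tag{4}$$

*Drift.* A placement that lowers each $z_\eta$ by $\xi_\eta$ lowers $\Psi$ by

$$\frac m\beta\ln\sum_\eta\omega_\eta e^{\beta\xi_\eta/m}\le\omega\cdot\xi+C\beta/m,$$

by Hoeffding's lemma. Every request after the first has a fresh flavor with law $p$. So while $\Psi>0$, (4) shows that the expected decrease of $\Psi$ is at most $1+\kappa/\Psi+C\zeta$.

Let $g(x)=x^+-\kappa\ln(1+x^+/\kappa)$. This function is convex and $1$-Lipschitz, with $g'(x)=x/(x+\kappa)$ for $x>0$. By convexity, the expected decrease of $g(\Psi)$ is at most $1+C\zeta$ while $\Psi>0$.

*Concentration.* Let $\Psi_j$ be the value after $j$ starts, and let $J$ be the first $j$ with $\Psi_j\le0$. Before $J$ we have $F>0$, so no request is blocked. In particular $J\le qm$.

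For $j\ge1$, the process $g(\Psi_{j\wedge J})+(1+C\zeta)(j\wedge J)$ is a submartingale with bounded increments. The first start changes it by at most $C$. By Azuma's inequality, with probability at least $1-e^{-c\delta^2m}$,

$$(1+C\zeta)J\ \ge\ g(\Psi_0)-C-\delta m\ \ge\ F_t-\kappa-\kappa\ln(1+\beta)-C-\delta m .$$

Since $\zeta m\ge2$, this gives $J\ge F_t-C(\delta+\zeta)m$. ∎

### B. Recovery of the Headroom

In this subsection, the history does not include the lifetimes of running VMs. For $1\le s\le\mu_i$, let $G_i(s)$ be the probability that a VM of flavor $i$ has lifetime at least $s$. Let $h_i(s)=1-G_i(s+1)/G_i(s)$ be its hazard rate. Because the workload is gap-free,

$$\alpha:=\big(\min_{i,s}h_i(s)\big)^q>0 .$$

Let $Y_{i,s}$ count the VMs of flavor $i$ that started in slot $t-s$ and are running in slot $t-1$. Given the history, these VMs depart at the start of slot $t$ independently, each with probability $h_i(s)$.

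**Lemma 6.** Given the history through slot $t-1$, the value of $z_\eta$ after the departures of slot $t$ satisfies

$$\mathbb Ez_\eta\ge\sum_i\eta_i\Big[\sum_s\big(h_i(s)-\alpha\big)Y_{i,s}+\alpha\theta^*m\,p_i\tau_i\Big].$$

*Proof.* Let $c_k$ and $a_k$ be the flavor-count vectors of the VMs on PM $k$ and of those that depart from it. The departed VMs would fit back, so $V_\eta(u_k)\ge\eta\cdot a_k$. If all of them depart, the PM is empty. Therefore

$$V_\eta(u_k)\ge\eta\cdot a_k+\mathbf 1\{a_k=c_k\}\big(V_\eta(0)-\eta\cdot c_k\big).$$

The last factor is nonnegative, and $\Pr(a_k=c_k)\ge\alpha$. Take expectations, sum over $k$, and use $V_\eta(0)\ge\theta^*\eta\cdot\rho$. ∎

Call slot $t$ *good* if all of the following hold.

1. $A_t\ge(\lambda-\delta)m$.
2. For each $i$, at least $p_iN_t-\delta m$ of the VMs started have flavor $i$.
3. For each $(i,s)$, at least $(1-h_i(s))Y_{i,s}-\delta m$ of the $Y_{i,s}$ VMs survive.
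4. After the departures, each $z_\eta$ with $\eta\in\mathcal P$ is at least its conditional mean minus $\delta m$.
5. The conclusion of Lemma 5 holds.

Given any history through slot $t-1$, slot $t$ is bad with probability at most $\pi=Ce^{-c\delta^2m}$. For item 1 this is a Poisson tail bound. For item 2, apply the maximal Hoeffding inequality to the $qm$ requests behind the head. For items 3 and 4, apply Hoeffding's inequality to the independent VMs and PMs, respectively.

Suppose slots $t-\mu,\dots,t$ are good. Let $x\le\theta^*$ satisfy $N_{t-s}\ge xm$ for $1\le s\le\mu$. Items 2 and 3 give $Y_{i,s}\ge p_iG_i(s)\,xm-\mu\delta m$. The coefficients $h_i(s)-\alpha$ are nonnegative, and

$$\sum_s\big(h_i(s)-\alpha\big)G_i(s)=1-\alpha\tau_i .$$

The bracket in Lemma 6 is therefore at least $p_im\,[x+\alpha\tau_i(\theta^*-x)]-C\delta m$. Now use $\tau_i\ge1$, $\eta\cdot p=1$, and items 4 and 5. For a constant $C_1\ge q$, we obtain

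$$Q_t=0\quad\text{or}\quad N_t\ge f(x)\,m,\qquad f(x):=x+\alpha(\theta^*-x)-C_1(\delta+\zeta).\tag{5}$$

Apart from the error term, a slot that ends with a queue closes a fixed fraction of the gap between recent throughput and the offline capacity.

### C. Wait Time Analysis

*Proof of Theorem 3.* Take $\delta=\alpha\gamma/(8C_1)$. If the constant in the hypothesis is large enough, then $C_1(\delta+\zeta)\le\alpha\gamma/4$. The map $f$ is nondecreasing, and

$$f(\lambda-\delta)\ge\lambda+\alpha\gamma/2,\qquad\theta^*-f^{j}(0)\le(1-\alpha)^j\theta^*+\gamma/4 .$$

Hence $f^{j_0}(0)\ge\lambda$ for $j_0=\lceil\alpha^{-1}\ln(2\theta^*/\gamma)\rceil$.

In a good slot, $Q_t=0$ implies $N_t\ge A_t\ge(\lambda-\delta)m$. By (5) and induction on $j$, a good slot preceded by $j\mu$ good slots has

$$N_t\ge m\min\{f^j(0),\,\lambda-\delta\}.$$

Put $T=(j_0+1)\mu\le C\ln m$. Call slot $t$ *spoiled* if $t\le T$ or if one of the slots $t-T,\dots,t$ is bad. One more application of (5) shows that every unspoiled slot satisfies

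$$Q_t=0\quad\text{or}\quad N_t\ge(\lambda+\alpha\gamma/2)m.\tag{6}$$

Fix a large $t$. For $L\ge1$, let $B_L$ be the event that $Q_{t-L}=0$ and $Q_{t-L+1},\dots,Q_t>0$. Let $S_L$ be the number of arrivals in these $L$ slots. On $B_L$ we have $Q_t\le S_L$, and $S_L$ exceeds the number of starts. By (6), one of two cases occurs.

*Case 1:* $S_L>(\lambda+\alpha\gamma/4)mL$. This has probability at most $e^{-c\gamma^2mL}$.

*Case 2:* at least $\alpha\gamma L/(4\theta^*)$ of the $L$ slots are spoiled. If the interval meets the first $T$ slots, then $L\ge t-T$, so for large $t$ those slots account for at most half of this number. Each bad slot spoils $T+1$ slots. So among the last $L+T$ slots, the number of bad ones is at least

$$j(L)=\Big\lceil\frac{\alpha\gamma L}{8\theta^*(T+1)}\Big\rceil .$$

The probability of this is at most

$$\binom{L+T}{j(L)}\pi^{j(L)}\le\Big(\frac{CT^2\pi}{\gamma}\Big)^{j(L)}\le e^{-c\gamma^2m\,j(L)} .$$

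The last step holds because $\gamma^2m$ is at least a large multiple of $\ln m$.

Since $j(L)\le L$, we get $\Pr(B_L)\le2e^{-c\gamma^2m\,j(L)}$. By the Cauchy–Schwarz inequality,

$$\mathbb EQ_t\le\sum_{L\ge1}\sqrt{\mathbb ES_L^2\,\Pr(B_L)}\le\sum_{L\ge1}CmL\,e^{-c\gamma^2m\,j(L)/2}.$$

Each value $j$ is taken by at most $CT/\gamma$ values of $L$, all at most $CTj/\gamma$. The sum is therefore at most $Cm(T/\gamma)^2e^{-c\gamma^2m/2}$. The prefactor is polynomial in $m$ and is absorbed by decreasing $c$. ∎

### D. Optimality of the Convergence Rate

**Proposition 2.** There is a gap-free workload on which every FIFO schedule, even an offline one, is unstable when $\lambda>\theta^*-c/\sqrt m$.

*Proof.* Let each node have capacity $(1,1)$. Take two equally likely one-node flavors, $(0.6,0.4)$ and $(0.4,0.6)$, both with lifetime $1$. A node holds at most one VM of each flavor, so $\theta^*=4$.

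In each slot, a FIFO schedule starts a contiguous run of requests with at most $2m$ of each flavor. By induction, it is never ahead of the schedule that ignores arrival times and always takes the longest such run.

That run has length at most $4m$. With probability bounded below, one flavor occurs at least $2m+\sqrt m$ times among the next $4m$ requests. The run then has length at most $4m-\sqrt m$. So the expected number of starts in $t$ slots is at most $(4m-c\sqrt m)t$. ∎

## VI. Related Work

### A. Dynamic VM Scheduling

Maguluri, Srikant and Ying [2] identified the capacity region of a slotted VM cluster. Maguluri and Srikant [3] and Psychas and Ghaderi [4] attain the capacity region without preemption. Their schedulers choose configurations from per-flavor backlogs and serve requests out of order. The use of a hazard rate bounded below, which lets a server empty by chance, comes from [3]. Theorem 3 attains the same capacity asymptotically with strict FIFO order, no deliberate idling, and utilization as the only cluster state. We know of no earlier result with these restrictions.

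Work on FIFO service has concentrated on jobs that draw on one pool of servers. It includes exact stability conditions for two classes [5], vanishing queueing in large systems [6], and a stochastic recurrence approach [7]. Fragmentation across machines does not arise there.

Stolyar and Zhong [8] and Hong, Xie and Wang [9] prove asymptotic optimality when servers are unlimited and requests never queue. The latter obtain a square-root optimality gap. Stolyar [10] studies random placement in a finite loss system. These models run in continuous time, and our results do not subsume them.

Long-lived small VMs that keep machines occupied drive the lower bounds of [1] and of Li, Tang and Cai [11]. The bound in [1] applies to all greedy policies. Theorem 1 uses the same obstacle to separate two classes of greedy policies on i.i.d. input.

Counting the VMs that still fit is a common capacity metric [14]. Smoothed dual prices are a standard tool in online stochastic packing [12], [13], and Lemma 5 adapts that tool. The step from this one-slot guarantee to long-run optimality is Lemma 6 and the recursion (5).

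### B. Symmetry in Learning and Scheduling

Pooled embeddings [16] and equivariant policy networks [15] are the basis of SPANE. The closest impossibility result we know is due to Gamarnik, Tsitsiklis and Zubeldia [17]. They show that symmetric dispatchers with limited memory and communication cannot have vanishing delay. In Theorem 1, the policy sees every utilization and has unlimited memory, and it loses capacity.

## VII. Conclusion

For greedy FIFO scheduling of slotted i.i.d. workloads with a fixed number of resources, symmetry costs a factor $\Theta(\mu)$ in the worst case once $m\ge C\ln\mu$. On each fixed gap-free workload, an explicit policy in the SPANE architecture approaches the offline capacity as the cluster grows. The convergence suggested in [1] therefore holds for the best symmetric policy on these workloads, but it is not uniform over them.

The guarantees are asymptotic. The constant $\alpha$ can be exponentially small in the number of VMs per PM, and the price set $\mathcal P$ can be large. We do not know whether a greedy symmetric policy can reach the offline capacity in continuous time, or when lifetime distributions have gaps.
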